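# Density in Place of Stability: Bounding the Compounding Error of Learned Smooth Deterministic Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned dynamics model is accurate where its training data are dense, and Lyapunov density models keep an agent in that region. In a deterministic system, however, small one-step errors can still grow exponentially, and the usual remedies are to assume stability or process noise. Can a density take their place? We show that it can, if the model is asked to predict the distribution of trajectories.

Suppose that the dynamics, model and controller have three bounded derivatives, that the initial, noise and data densities are regular, and that the model is $\varepsilon$-accurate in $C^2$ on the high-density region. On in-distribution trajectories whose shadowing condition number is at most $\kappa$, we prove that the true and predicted laws of the entire $H$-step trajectory agree up to $O(\kappa^6\sqrt H\,\varepsilon)$. The controller may be deterministic, and the system may be chaotic and unstabilizable. Boundedness of $\kappa$ is equivalent to a Lyapunov matrix inequality *without the positivity requirement*. If the closed loop preserves a distribution that dominates the initial one, then under two integrability conditions $e^{o(H)}$ samples suffice to predict its trajectory law, whatever its Lyapunov exponents. Under a pointwise density constraint alone, $e^{\Omega(H)}$ samples can be necessary.

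## 1 Introduction

Planners that use learned models can exploit the errors of those models. Kang et al. (2022) addressed this problem for deterministic systems with the Lyapunov density model (LDM), which certifies that an agent can remain in the high-density region of its training data. Each query to the model is then close to the training set. A plan, though, composes $H$ queries. Their reward bound compares one-step predictions along a common state sequence, so it leaves open whether the planned rollout resembles what happens on the real system.

The standard comparison starts the model and the system from the same state. This multiplies each error by a product of Jacobians, which can be exponentially large unless the closed loop is stable. Process noise avoids the difficulty, but is absent in a deterministic system. *When does accuracy on the data imply accuracy over a long horizon, if there is neither stability nor noise?*

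Our answer uses the density of the initial state. We match each model trajectory to a true trajectory with a slightly different initial state. Errors in contracting directions die out forward in time. Errors in expanding directions die out backward in time, and are absorbed by the change of initial state. Such matchings are classical under the name *shadowing*. The difficulty is that they may send likely trajectories to unlikely ones.

Our main result, Theorem 5.1, bounds this distortion. For smooth systems with regular densities, in-distribution $C^2$ error $\varepsilon$, and trajectories with shadowing number at most $\kappa$, probabilities change by $O(\kappa^6\sqrt H\varepsilon)$. This is the dependence on $H$ and $\varepsilon$ that Gaussian process noise would give. No mixing or uniform hyperbolicity is assumed. In the same smooth setting, we obtain the following.

1. A bound on $\kappa$ is equivalent, up to polynomial changes in constants, to a one-step Lyapunov inequality whose matrices may be indefinite (Proposition 5.3).
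2. For invertible Jacobians, $\kappa$ is exponentially large only if a long contraction is followed by a long expansion (Proposition 5.5). Closed loops that preserve a distribution dominating the initial one therefore have subexponential sample complexity, subject to two integrability conditions (Corollary 7.2).
3. Constraining both the density and $\kappa$ prevents model exploitation for all smooth controllers and Lipschitz rewards at once. In fixed dimension, the sample size is polynomial in $H$, $\kappa$ and the inverse density level (Theorem 7.1).
4. An exact LDM alone does not suffice (Example 7.3). The factor $\sqrt H$ is optimal, and the shadowing number bounds from below the first-order sensitivity of every such system to time-varying errors (Section 8).

## 2 Related works

Simulation bounds for deterministic models usually require the discount to dominate a Lipschitz constant (Asadi et al., 2018; Timor et al., 2026), or require incremental stability (Pfrommer et al., 2022). Kakade et al. (2020) avoid stability by assuming Gaussian process noise, and their bounds degenerate as the noise vanishes. Simchowitz et al. (2025) prove exponential compounding in imitation learning, through errors in directions that the data do not cover. Our concern is error that compounds while the trajectory remains well covered.

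In dynamical systems, the norm of a right inverse of the linearized dynamics is a standard criterion for the *existence* of a finite shadowing orbit (Chow and Palmer, 1992). The minimum-norm choice is least squares shadowing (Wang et al., 2014). Sauer et al. (1997) relate the failure of shadowing to fluctuating finite-time Lyapunov exponents. Under uniform hyperbolicity, long-run statistics are stable and differentiable (Ornstein and Weiss, 1991; Ruelle, 1997). Shadowing accounts for only part of that derivative (Ni, 2020), and the rest is given by a divergence formula (Ni and Tong, 2021). Shadowing orbits can indeed be atypical (Chandramoorthy and Wang, 2021).

The closest work on learning is by Park et al. (2024). They prove statistical accuracy of $C^1$-accurate models of uniformly hyperbolic systems under the *assumption* that the shadowing orbits are nearly typical. We prove a quantitative typicality statement. It holds at finite horizon and finite model error, for entire trajectories of time-varying closed loops.

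Several ingredients come from elsewhere. Transporting a measure along a non-adapted flow goes back to Cruzeiro (1983). Using opposite shifts to cancel a first-order term is the device in Pfister's (1981) proof of the Mermin–Wagner theorem. Our main inequality has the form of the Harnack inequality of F.-Y. Wang (1997). Indefinite quadratic forms are a classical test for hyperbolicity (Lewowicz, 1980), and Proposition 5.3 is a finite-horizon version with inputs.

## 3 Problem Formulation

Consider a system $s_{t+1}=f(s_t,a_t)$ with $s_t\in\mathbb R^d$ and $a_t\in\mathbb R^m$, and a learned model $\hat f$. The training inputs have density $P$, and $\mathcal D_c=\{(s,a):P(s,a)\ge c\}$. The initial state has density $\rho$.

A controller chooses $a_t=\pi_t(s_t,\xi_t)$. The seeds $\xi_t\in\mathbb R^k$ have density $\zeta$ and are independent of each other and of $s_0$. **We allow $k=0$**, in which case the initial state is the only source of randomness.

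**Assumption 3.1.** For some $L\ge1$:

1. $f$, $\hat f$ and all $\pi_t$ are $C^3$, with derivatives of orders one to three bounded by $L$.
2. $\log\rho$ and $\log\zeta$ are $C^2$, with first and second derivatives bounded by $L$.
3. $\log P$ is $L$-Lipschitz.

Logistic densities, for example, satisfy the last two conditions. The assumption is in force throughout. Constants $C,C_0,C_1,\dots$ depend only on $d,m,k,L$, and $C$ may change from line to line.

**Definition 3.2 (Accuracy).** For $\varepsilon>0$, the model is *$\varepsilon$-accurate at level $c$* if $f-\hat f$ and its first two derivatives have norm at most $\varepsilon$ on $\mathcal D_{c/2}$.

We write a trajectory as
$$z=(s_0,\xi_0,\dots,s_{H-1},\xi_{H-1},s_H)\in\mathbb R^n,\qquad n=H(d+k)+d.$$
Its state-action pairs are $(s_t,\pi_t(s_t,\xi_t))$ for $t<H$. Let $\mu$ and $\hat\mu$ be its laws under $f$ and $\hat f$. We use $\|z\|$ for the largest absolute coordinate and $|z|$ for the Euclidean norm.

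A *reward* is a function $R:\mathbb R^n\to[0,1]$ that is 1-Lipschitz for $\|\cdot\|$. After a rescaling independent of $H$, this includes the time average, the final value and the minimum over time of any bounded Lipschitz function of $(s_t,a_t)$. Our goal is to compare $\mu$ and $\hat\mu$. They are typically mutually singular, so the comparison must allow trajectories to move slightly.

## 4 Background on LDMs and Shadowing

The maximal LDM of Kang et al. is
$$G(s_0,a_0)=\inf_{a_1,a_2,\dots}\ \sup_{t\ge0}\ -\log P(s_t,a_t).$$
It identifies the best density level that the agent can maintain. It contains no information about how neighboring trajectories separate.

For that we linearize. Let $g_t(s,\xi)=f(s,\pi_t(s,\xi))$ be the closed loop. Let $A_t=\partial_sg_t$ and $B_t=\partial_\xi g_t$, evaluated along $z$. True trajectories are the zeros of
$$F(z)=\big(s_{t+1}-g_t(s_t,\xi_t)\big)_{t<H}.$$
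Its derivative $J=DF(z)$ acts by
$$(J\,\delta z)_t=\delta s_{t+1}-A_t\,\delta s_t-B_t\,\delta\xi_t .$$
This map is always onto, since the recursion can be solved forward.

**Definition 4.1 (Shadowing number).** $K(z)=1/\sigma_{\min}(J)$. Equivalently, $K(z)$ is the least constant such that every equation $J\,\delta z=w$ has a solution with $|\delta z|\le K(z)|w|$.

The initial displacement $\delta s_0$ is free in this definition. Thus $K$ is bounded uniformly in $H$ for both $s\mapsto s/2$ and $s\mapsto2s$.

Let $\mathcal G(c,\kappa)$ be the set of true trajectories whose state-action pairs lie in $\mathcal D_c$ and for which $K\le\kappa$. Define $\hat g_t,\hat F,\hat J,\hat K$ and $\hat{\mathcal G}(c,\kappa)$ in the same way from $\hat f$. Membership in $\hat{\mathcal G}$ can be checked from $P$ and a model rollout, without knowing $f$ or the task.

## 5 Shadowing in Distribution

The following theorem says that a likely set of model trajectories is shadowed by a likely set of true trajectories. The proofs for this section are in Appendix A.

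**Theorem 5.1 (Main theorem).** Under Assumption 3.1, let the model be $\varepsilon$-accurate at level $c$. Let $\kappa\ge1$ and put $\omega=C_0\kappa^6\varepsilon$. For a Borel set $E\subseteq\hat{\mathcal G}(c,\kappa)$, let $E^+$ be the set of $z$ within $\|\cdot\|$-distance $\omega$ of $E$ whose state-action pairs lie in $\mathcal D_{c/2}$. Then, for every $H$,
$$\mu(E^+)\ \ge\ \hat\mu(E)^{1+1/q}\,e^{-qH\omega^2}\qquad\text{for all }1\le q\le1/\omega, \tag{1}$$
and
$$\mu(E^+)\ \ge\ \hat\mu(E)-\sqrt H\,\omega. \tag{2}$$
The same statements hold with the system and the model interchanged.

The hypothesis on the shadowing number concerns only the trajectories in $E$. The proof also applies when $f$ and $\hat f$ depend on time.

Inequality (1) remains informative at arbitrarily long horizons. For example, define the predicted and true escape rates by
$$\hat\alpha=\limsup_{H\to\infty}-\tfrac1H\log\hat\mu(\hat{\mathcal G}(c,\kappa)),$$
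$$\alpha=\limsup_{H\to\infty}-\tfrac1H\log\mu\big((s_t,a_t)\in\mathcal D_{c/2}\text{ for all }t<H\big).$$

**Corollary 5.2.** In the setting of Theorem 5.1, if $\omega\le1$ and $\hat\alpha\le1$, then $\sqrt\alpha\le\sqrt{\hat\alpha}+\omega$.

We next give two ways to bound the shadowing number. Both apply equally to $K$ and $\hat K$.

### 5.1 Lyapunov Certificates without Positivity

A *certificate of size $M$* along $z$ is a sequence of symmetric matrices $X_0,\dots,X_H$, of operator norm at most $M$, such that
$$X_{t+1}-A_tX_tA_t^\top+MB_tB_t^\top\succeq I\qquad(t<H). \tag{3}$$

**Proposition 5.3.** A certificate of size $M$ implies $K(z)\le CM$. Conversely, if $K(z)\le\kappa$ with $\kappa\ge1$, there is a certificate of size $4\kappa^4$.

With $X_t$ positive definite, (3) is a discrete-time version of the dual contraction metric condition (Manchester and Slotine, 2017). Here $X_t$ may have any signature. Roughly speaking, stability handles its positive directions and the initial density handles its negative directions.

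**Example 5.4.** Identify $\mathbb R^2$ with $\mathbb C$. Let $\hat f(s,a)=s^2/|s|^2$ on the annulus $1/2\le|s|\le\sqrt2$, extended smoothly outside. This map doubles angles, so an angular error $\varepsilon$ becomes macroscopic in $O(\log(1/\varepsilon))$ steps. The action has no effect, so neither feedback nor action noise can help.

Let $X(s)$ equal $+1$ in the radial direction and $-1$ in the tangential direction. The left side of (3) has eigenvalues $1$ and $4/|s_t|^2-1\ge1$, so $X(s_t)$ is a certificate of size one. If $\mathcal D_c$ contains the state-action pairs over the annulus, Theorem 5.1 applies to all rollouts that start there. Their law remains accurate for $H\ll\varepsilon^{-2}$.

### 5.2 Systems without a Certificate

Suppose that the $A_t$ are invertible. Write $A_{t-1}\cdots A_0=O_tU_t$, with $O_t$ orthogonal and $U_t$ upper triangular with positive diagonal. The curves $\ell_i(t)=\log(U_t)_{ii}$ are the usual ones whose slopes estimate the Lyapunov exponents (Benettin et al., 1980). Define their *valley depths* by
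$$\Delta_i=\max_{0\le a\le t\le b\le H}\big[\min\{\ell_i(a),\ell_i(b)\}-\ell_i(t)\big],\qquad\Delta=\sum_{i=1}^d\Delta_i .$$

**Proposition 5.5.** If the $A_t$ are invertible along $z$, then $K(z)\le CH^de^{\Delta}$.

A monotone curve has valley depth zero, however steep it is. The slopes of the $\ell_i$ govern the error of an individual forecast, while only their valleys enter our bound on the error in distribution.

## 6 Learning the Model from Data

The density constraint supplies the derivative accuracy that Theorem 5.1 needs. Suppose we observe $N$ exact transitions whose inputs are independent draws from $P$. An *interpolant* is any $\hat f$ that fits them and satisfies the derivative bounds of Assumption 3.1. One always exists, namely $f$.

**Lemma 6.1.** Let $\varepsilon\in(0,1)$ and $\delta\in(0,1/3)$. If
$$N\ge Cc^{-1}\varepsilon^{-(d+m)}\log(N/\delta),$$
then, with probability at least $1-\delta$, every interpolant is $\varepsilon$-accurate at level $c$.

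This is a standard scattered-data estimate, proved in Appendix B for completeness. Any other guarantee of $C^2$ accuracy can replace it below.

## 7 Control with a Learned Model

### 7.1 Planning with Density and Shadowing Constraints

Let $V(\pi)=\mathbb E_\mu R$ be the true value of a controller. We let the planner count reward only on rollouts that pass both tests:
$$\hat V(\pi)=\mathbb E_{\hat\mu}\big[R\,\mathbf 1_{\hat{\mathcal G}(c,\kappa)}\big].$$
Let $\beta(\pi)=1-\mu(\mathcal G(2c,\kappa/2))$ be the probability that the true trajectory fails slightly stricter tests. The proofs for this section are in Appendix C.

**Theorem 7.1.** Under Assumption 3.1, let $\eta\in(0,1)$, $\delta\in(0,1/3)$, $\kappa\ge2$, and
$$N\ge\frac Cc\Big(\frac{\kappa^7\sqrt H}{\eta}\Big)^{d+m}\log\frac N\delta .$$
With probability at least $1-\delta$, the following hold simultaneously for all interpolants, all controllers satisfying the assumption, and all rewards.

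1. $V(\pi)\ge\hat V(\pi)-\eta$. Moreover, the true trajectory stays in $\mathcal D_{c/2}$ with probability at least $\hat\mu(\hat{\mathcal G}(c,\kappa))-\eta$.
2. $\hat V(\pi)\ge V(\pi)-\beta(\pi)-\eta$.

In particular, a maximizer $\hat\pi$ of $\hat V$ over any class of such controllers satisfies $V(\hat\pi)\ge V(\pi)-\beta(\pi)-2\eta$ for every $\pi$ in the class.

A closed loop can also stay in-distribution in a statistical sense, by preserving a probability measure. In that case we need no assumption on the shadowing number.

**Corollary 7.2.** Fix $f,P,\rho,\zeta$ and a time-invariant controller satisfying Assumption 3.1. Suppose that the true closed loop has an invariant probability measure $\nu$ with $\rho\ll\nu$. Suppose also that, when $s_0\sim\nu$, the matrix $A_0$ is almost surely invertible and
$$\mathbb E\log^+\|A_0^{-1}\|_{\rm op}<\infty,\qquad\mathbb E\log^+\frac1{P(s_0,a_0)}<\infty .$$
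Then, for every $\eta,\delta>0$, there is a sequence $N_H=e^{o(H)}$ with the following property. With probability at least $1-\delta$, every interpolant of $N_H$ transitions satisfies $|\mathbb E_{\hat\mu}R-\mathbb E_\mu R|\le\eta$ for every $H$-step reward $R$.

The Lyapunov exponents may have any signs, including zero. For example, the hypotheses on $\nu$ hold for any deterministic closed loop that is a volume-preserving diffeomorphism and conserves an energy with compact sublevel sets. One takes $\nu$ to be a mixture of uniform laws on these sets, with rapidly decreasing weights. The $o(H)$ term depends on the system.

### 7.2 Planning with an LDM Constraint Alone

Could the LDM make the shadowing constraint unnecessary? The next example shows that it cannot. It is a slow passage through a bifurcation (Neishtadt, 1987), as when a slowly loaded beam buckles to the side selected by a tiny imperfection.

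**Example 7.3.** There are $L,P,\rho$, independent of $H$, and for each large $H$ two systems $f_\pm$ satisfying Assumption 3.1, such that the following hold for the controller $\pi\equiv0$.

1. Each system is an $e^{-\Omega(H)}$-accurate model of the other at every level.
2. From a set of initial states of probability at least $0.99$, both trajectories remain forever where $P$ is maximal. The maximal LDM therefore takes its smallest possible value along them.
3. From those states, the first coordinate of $s_H$ is at least $1$ under $f_+$ and at most $-1$ under $f_-$.
4. Unless $N\ge e^{\Omega(H)}$, the two systems produce the same dataset from the same inputs with probability at least $0.9$.

Thus every learner needs exponentially many samples to predict the outcome, although the agent never leaves the densest part of the data.

## 8 Theoretical Analysis of Tightness

We now examine the two factors in Theorem 5.1. First, $\sqrt H$ cannot be improved.

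**Example 8.1.** Let $\hat f(s,a)=s+a$, $f=\hat f+\varepsilon$ and $a_t=\xi_t$, with standard logistic initial state and seeds. Then $\hat K\le1$. Take $\varepsilon=\eta/\sqrt H$, and choose $c$ so small that $\hat\mu(\hat{\mathcal G}(c,1))\ge1-1/H$. Let $E=\hat{\mathcal G}(c,1)\cap\{s_H\le0\}$.

As $H\to\infty$, we have $\hat\mu(E)\to1/2$. The central limit theorem gives $\limsup\mu(E^+)\le\Phi(-\eta/\sigma)$, where $\sigma^2$ is the seed variance and $\Phi$ is the standard normal distribution function. For small $\eta$, the loss is of order $\eta=\sqrt H\varepsilon$.

Second, the shadowing number is an obstruction in every system. The proof is in Appendix D.

**Theorem 8.2.** For every system and controller satisfying Assumption 3.1, and every $H$, there are a reward $R$ and unit vectors $b_0,\dots,b_{H-1}$ such that the time-varying models $\hat f_t=f+\varepsilon b_t$ satisfy
$$\liminf_{\varepsilon\downarrow0}\frac{\mathbb E_{\hat\mu}R-\mathbb E_\mu R}{\varepsilon}\ \ge\ \frac{\mathbb E_\mu K}{C\sqrt H}.$$

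Consequently, any bound that is linear in $\varepsilon$ and covers time-varying errors must grow at least linearly with the mean shadowing number, up to a factor $\sqrt H$.

## 9 Discussion and Future Work

The density of the data makes a smooth model accurate, together with its derivatives. The density of the initial state then absorbs errors that expand, while stability absorbs those that contract. For invertible Jacobians, the remaining source of exponential error is contraction followed by expansion. A pointwise density constraint does not exclude it.

Our results require smooth controllers, so they do not directly cover the discontinuous policies that exact model-predictive control can produce. We have not addressed the cost of maximizing $\hat V$. The exponent of $\kappa$ is not optimized, and the nonparametric sample bound is exponential in the dimension. It would be useful to extend Theorem 5.1 to contact dynamics and to partial observations.

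## A Appendix to Section 5

### A.1 Proof of Theorem 5.1

We deform the model into the system and carry its trajectories along. The logarithm of the resulting change of measure is a sum over time, for which direct estimates give only order $H\varepsilon$. To obtain cancellation, we also continue the deformation far in the opposite direction and use the fact that probabilities cannot exceed one.

For a matrix $Y$, let $\|Y\|_*$ be the largest of its absolute row sums and absolute column sums. This norm is submultiplicative and invariant under transposition. It dominates the operator norms for both $|\cdot|$ and $\|\cdot\|$. For an $n\times n$ matrix, $|\operatorname{tr}Y|\le n\|Y\|_*$.

We use an elementary form of the decay of inverses of band matrices (Demko et al., 1984).

**Lemma A.1.** Let $Y$ be symmetric and block tridiagonal, with $d\times d$ blocks and spectrum in $[a,b]$, where $a>0$. Then $\|Y^{-1}\|_*\le Cb^{1/2}a^{-3/2}$.

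*Proof.* Expand $Y^{-1}=b^{-1}\sum_{j\ge0}(I-Y/b)^j$. The $j$th power is symmetric, has at most $d(2j+1)$ nonzero entries per row, and has Euclidean operator norm at most $(1-a/b)^j$. By Cauchy–Schwarz, its $*$-norm is at most $\sqrt{d(2j+1)}\,(1-a/b)^j$. These bounds sum to at most $C(b/a)^{3/2}$. ∎

**Step 1: the deformation.** Define
$$e(z)=\big((g_t-\hat g_t)(s_t,\xi_t)\big)_{t<H},\qquad F_\theta=\hat F-\theta e\quad(\theta\in\mathbb R).$$
The zeros of $F_\theta$ are the trajectories of $\hat f+\theta(f-\hat f)$. Let $\mu_\theta$ be the trajectory law of this system. It is a probability measure for every real $\theta$, with $\mu_0=\hat\mu$ and $\mu_1=\mu$.

In this proof, write
$$J=DF_\theta,\quad W=(JJ^\top)^{-1},\quad J^+=J^\top W,\quad\Pi=I-J^+J,\quad\lambda=We,\quad v=J^+e.$$
These are $C^2$ functions of $(\theta,z)$, since $J$ always has full row rank.

Let $\Psi_\theta$ be the flow of $dz/d\theta=v(\theta,z)$ from time $0$ to time $\theta$. It is a diffeomorphism from its open domain onto its image. Since $Jv=e$,
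$$\frac d{d\theta}F_\theta(\Psi_\theta z)=Jv-e=0. \tag{4}$$

**Step 2: the change of measure.** Let $x=(s_0,\xi_0,\dots,\xi_{H-1})$ and $p(z)=\rho(s_0)\prod_t\zeta(\xi_t)$, which depends only on $x$. The map $T_\theta(z)=(x,F_\theta(z))$ is a global diffeomorphism, because the states can be recovered recursively. With the coordinates ordered as $(x,s_1,\dots,s_H)$, its derivative is unit triangular. The measure $\mu_\theta$ is the image of $p(x)\,dx$ under $x\mapsto T_\theta^{-1}(x,0)$.

By (4), the map $T_\theta\circ\Psi_\theta\circ T_0^{-1}$ has the form $(x,y)\mapsto(\phi_\theta(x,y),y)$. Hence $\phi_\theta(\cdot,0)$ is injective. Liouville's formula gives
$$\det D_x\phi_\theta=\det D\Psi_\theta=\exp\int_0^\theta(\operatorname{div}v)(u,\Psi_uz)\,du.$$
We now change variables in $x$. For every Borel set $E$ of model trajectories in the domain of $\Psi_\theta$,
$$\mu_\theta(\Psi_\theta E)=\int_E\exp\Big(\int_0^\theta\Gamma(u,\Psi_uz)\,du\Big)\,d\hat\mu(z), \tag{5}$$
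where
$$\Gamma=\operatorname{div}v+v\cdot\nabla\log p.$$

**Step 3: the flow exists for $|\theta|\le1/\omega$.** Fix $z\in\hat{\mathcal G}(c,\kappa)$. For a small constant $r\in(0,1)$, consider the region
$$\|z'-z\|\le r/\kappa,\qquad|\theta|\varepsilon\le r/\kappa. \tag{6}$$
The controller and $\log P$ are Lipschitz. So for small $r$, the state-action pairs of $z'$ lie in $\mathcal D_{c/2}$. In this region, all entries of $e$, $De$ and $D^2e$ are therefore at most $C\varepsilon$.

Each component of $F_\theta$ involves a bounded number of coordinates, and each coordinate occurs in a bounded number of components. Hence
$$\|J(\theta,z')\|_*\le C,\qquad\|J(\theta,z')-J(0,z)\|_*\le C\big(\|z'-z\|+|\theta|\varepsilon\big).$$
Decreasing $r$, we obtain $\sigma_{\min}(J(\theta,z'))\ge1/(2\kappa)$. The matrix $JJ^\top$ is block tridiagonal, so Lemma A.1 gives
$$\|W\|_*,\ \|J^+\|_*,\ \|\Pi\|_*\le C\kappa^3,\qquad\|\lambda\|,\ \|v\|\le C_1\kappa^3\varepsilon. \tag{7}$$

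As long as the flow remains in (6), it satisfies
$$\|\Psi_\theta z-z\|\le C_1\kappa^3\varepsilon|\theta|. \tag{8}$$
For $|\theta|\le1/\omega$, the right side is at most $C_1/(C_0\kappa^3)$, and $|\theta|\varepsilon\le1/(C_0\kappa^6)$. Both are strictly below $r/\kappa$ when $C_0$ is large. The flow therefore exists and stays in (6) for all such $\theta$.

In particular, if $\omega\le1$ and $C_0\ge C_1$, then $\Psi_1E\subseteq E^+$.

**Step 4: $\Gamma$ is nearly constant along the flow.** Let $Q[h]$ be the derivative of $J$ in direction $h$. Let $Q^\lambda$ be the Hessian of $\lambda\cdot F_\theta$ with $\lambda$ held fixed. Differentiating $JJ^\top\lambda=e$ gives
$$D\lambda\,h=W\big(De\,h-Q[h]v-JQ[h]^\top\lambda\big).$$
Now differentiate $v=J^\top\lambda$, and use $Q[h]v=Q[v]h$ and $Q[h]^\top\lambda=Q^\lambda h$. This gives
$$Dv=J^+De-J^+Q[v]+\Pi Q^\lambda. \tag{9}$$
The matrices $De$, $Q[v]$ and $Q^\lambda$ have a bounded number of nonzero entries in each row and column. By (7), their $*$-norms are at most $C\kappa^3\varepsilon$.

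We compare all these quantities at $(\theta,\Psi_\theta z)$ and at $(0,z)$. Put $\tau=\kappa^3\varepsilon|\theta|$. By (8) and the mean value theorem in the region (6), the changes are bounded as follows.

- The entries of $J$, $D^2F_\theta$ and $\nabla\log p$ change by at most $C\tau$. For $D^2F_\theta=D^2\hat F-\theta D^2e$, this uses the third derivatives of $\hat g_t$ and the bound $C|\theta|\varepsilon$ on the second term.
- The entries of $e$ and $De$ change by at most $C\varepsilon\tau$.
- By (7) and the identity $Y_1^{-1}-Y_0^{-1}=Y_1^{-1}(Y_0-Y_1)Y_0^{-1}$, the matrix $W$ changes by at most $C\kappa^6\tau$ in $*$-norm. So do $J^+$ and $\Pi$.
- Consequently, $\lambda$ and $v$ change by at most $C\kappa^6\varepsilon\tau$ in $\|\cdot\|$. The same bound holds for $Q[v]$ and $Q^\lambda$ in $*$-norm.

By (9), $Dv$ changes by at most $C\kappa^9\varepsilon\tau$ in $*$-norm. Its trace therefore changes by at most $CH\kappa^9\varepsilon\tau$. The quantity $v\cdot\nabla\log p$ is a sum of at most $n$ products, and changes by at most $CH\kappa^6\varepsilon\tau$. For $C_0$ large, we conclude that
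$$|\Gamma(\theta,\Psi_\theta z)-\Gamma(0,z)|\le CH\kappa^{12}\varepsilon^2|\theta|\le H\omega^2|\theta|\qquad(|\theta|\le1/\omega). \tag{10}$$

**Step 5: cancellation.** We may assume $w:=\hat\mu(E)>0$. Let $\bar\Gamma$ be the mean of the bounded function $\Gamma(0,\cdot)$ under $\hat\mu$ conditioned on $E$. Equations (5) and (10), with Jensen's inequality, give
$$\mu_\theta(\Psi_\theta E)\ge w\exp\big(\theta\bar\Gamma-H\omega^2\theta^2/2\big)\qquad(|\theta|\le1/\omega). \tag{11}$$

Take $\theta=-q$. The left side is at most one, so
$$\bar\Gamma\ge\frac{\log w}{q}-\frac{qH\omega^2}2.$$
Substituting this into (11) at $\theta=1$ yields
$$\mu(E^+)\ge w^{1+1/q}e^{-(q+1)H\omega^2/2}.$$
Since $q\ge1$, this proves (1).

For (2), let $u=\sqrt H\omega$. The claim is trivial if $u>1$. Otherwise $q=1/u$ lies in $[1,1/\omega]$, and (1) gives
$$\mu(E^+)\ge we^{-u(1-\log w)}\ge w-uw(1-\log w)\ge w-u.$$
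The last step uses $w(1-\log w)\le1$ on $(0,1]$.

Assumption 3.1 and Definition 3.2 are symmetric in $f$ and $\hat f$, which gives the final assertion. ∎

### A.2 Proof of Corollary 5.2

Apply (1) to $E=\hat{\mathcal G}(c,\kappa)$, take logarithms and divide by $H$. This gives $\alpha\le(1+1/q)\hat\alpha+q\omega^2$.

If $\sqrt{\hat\alpha}\ge\omega$, take $q=\sqrt{\hat\alpha}/\omega$. Otherwise take $q=1$. In both cases $q\in[1,1/\omega]$ and the right side is at most $(\sqrt{\hat\alpha}+\omega)^2$. ∎

### A.3 Proof of Proposition 5.3

For $\lambda=(\lambda_0,\dots,\lambda_{H-1})$, put $y_t=A_t^\top\lambda_t$, with $\lambda_{-1}=y_H=0$. Then
$$|J^\top\lambda|^2=\sum_{t=0}^H|\lambda_{t-1}-y_t|^2+\sum_{t<H}|B_t^\top\lambda_t|^2.$$

Given a certificate, evaluate (3) at $\lambda_t$ and sum over $t$. Since $A_t$ and $B_t$ are bounded, Cauchy–Schwarz gives
$$|\lambda|^2\le\sum_{t=0}^H(\lambda_{t-1}-y_t)^\top X_t(\lambda_{t-1}+y_t)+M\sum_{t<H}|B_t^\top\lambda_t|^2\le CM\,|J^\top\lambda|\,|\lambda|.$$
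Thus $K\le CM$.

Conversely, suppose $K\le\kappa$ and put $a=1/(2\kappa^2)$, so that $|J^\top\lambda|^2\ge2a|\lambda|^2$. For $0\le t\le H$, define
$$S_t(y)=\inf_{\lambda_0,\dots,\lambda_{t-1}}\Big\{\sum_{j<t}\big(|\lambda_{j-1}-A_j^\top\lambda_j|^2+|B_j^\top\lambda_j|^2-a|\lambda_j|^2\big)+|\lambda_{t-1}-y|^2\Big\}.$$
Extend $\lambda$ by zeros. The expression in braces then equals
$$|J^\top\lambda|^2-a|\lambda|^2-2\lambda_{t-1}\cdot y+|y|^2.$$
Its quadratic part in $\lambda$ is at least $a|\lambda|^2$. Hence $S_t$ is a quadratic form and $S_t(y)\ge-|y|^2/a$. Taking $\lambda=0$ gives $S_t(y)\le|y|^2$.

Choosing $\lambda_t=y$ in the definition of $S_{t+1}$ gives
$$S_{t+1}(y)\le S_t(A_t^\top y)+|B_t^\top y|^2-a|y|^2.$$
Define $X_t$ by $y^\top X_ty=-S_t(y)/a$. Since $1\le a^{-1}\le a^{-2}$, these matrices form a certificate of size $a^{-2}=4\kappa^4$. ∎

### A.4 Proof of Proposition 5.5

We solve $J\,\delta z=w$ with $\delta\xi=0$. In the orthonormal frames $O_t$, the recursion has matrices $O_{t+1}^\top A_tO_t=U_{t+1}U_t^{-1}$. These are upper triangular, with entries bounded by $C$ and diagonal entries $e^{\ell_i(t+1)-\ell_i(t)}$.

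First consider the scalar equation $u_{t+1}=e^{\ell_i(t+1)-\ell_i(t)}u_t+w_t$. Let $t_*$ maximize $\ell_i$ on $\{0,\dots,H\}$, and set $u_{t_*}=0$. The solution is
$$u_b=\sum_{t_*<t\le b}e^{\ell_i(b)-\ell_i(t)}w_{t-1}\quad(b>t_*),$$
$$u_a=-\sum_{a<t\le t_*}e^{\ell_i(a)-\ell_i(t)}w_{t-1}\quad(a<t_*).$$
Because $t_*$ is a maximizer, every coefficient is at most $e^{\Delta_i}$ in absolute value. The solution operator thus has Euclidean norm at most $K_i=(H+1)e^{\Delta_i}$.

Now solve the coordinates in the order $i=d,\dots,1$. The time series $u^i$ of coordinate $i$ satisfies
$$|u^i|\le K_i\Big(|w|+C\sum_{j>i}|u^j|\Big).$$
By induction, $\sum_i|u^i|\le|w|\prod_i(1+CK_i)\le CH^de^\Delta|w|$. ∎

## B Appendix to Section 6

*Proof of Lemma 6.1.* Let $h=\varepsilon/C_2$, with $C_2$ large. Take a maximal $h$-separated subset of $\mathcal D_{c/4}$. The open balls of radius $h/2$ around its points are disjoint. Since $\log P$ is Lipschitz, each has mass at least $b=ch^{d+m}/C$. There are therefore at most $1/b$ of them.

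The hypothesis ensures $Nb\ge\log(N/\delta)\ge1$. The probability that some ball contains no sample is at most $b^{-1}e^{-Nb}\le\delta$. Outside this event, every point of $\mathcal D_{c/4}$ is within $2h$ of a sample.

By equivalence of norms and scaling, there is $C_3\ge1$ with the following property. If a quadratic polynomial $T$ is bounded by $S$ on a ball of radius $r$, then its derivatives of order $j\le2$ are bounded by $C_3S/r^j$ on the concentric ball of radius $2r$.

Take $r=4C_3h$ and fix $x\in\mathcal D_{c/2}$. For $C_2$ large, the closed ball of radius $r$ around $x$ lies in $\mathcal D_{c/4}$. Let $T$ be the quadratic Taylor polynomial at $x$ of one coordinate of $f-\hat f$, and let $S$ be the maximum of $|T|$ on this ball.

A maximizer is within $2h$ of a sample. At that sample $f-\hat f$ vanishes, so $|T|\le Cr^3$ there. Therefore
$$S\le Cr^3+2hC_3S/r=Cr^3+S/2.$$
It follows that $f-\hat f$ and its first two derivatives at $x$ are at most $Ch\le\varepsilon$. ∎

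## C Appendix to Section 7

### C.1 Proof of Theorem 7.1

Apply Lemma 6.1 with $\varepsilon=\eta/(C_4\kappa^7\sqrt H)$. For $C_4$ large, $2\sqrt H\omega\le\eta$. The resulting event does not depend on the controller or the reward.

For part 1, apply (2) to $E_y=\hat{\mathcal G}(c,\kappa)\cap\{R>y\}$. On $E_y^+$ we have $R+\omega\ge y$, so
$$\mu(R+\omega\ge y)\ge\hat\mu(E_y)-\sqrt H\omega.$$
Integrating over $y\in[0,1]$ gives $V+\omega\ge\hat V-\sqrt H\omega$. The statement about $\mathcal D_{c/2}$ is (2) with $E=\hat{\mathcal G}(c,\kappa)$.

For part 2, interchange the system and the model. Apply (2) at level $2c$ to $E_y=\mathcal G(2c,\kappa/2)\cap\{R>y\}$. A model trajectory $\hat z\in E_y^+$ has its state-action pairs in $\mathcal D_c$, and lies within $2\omega$ of some $z\in E_y$. For $C_4$ large,
$$\sigma_{\min}(\hat J(\hat z))\ge\sigma_{\min}(J(z))-C(\omega+\varepsilon)\ge2/\kappa-1/\kappa.$$
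Hence $\hat z\in\hat{\mathcal G}(c,\kappa)$. Integrating as before gives
$$\hat V\ge\mathbb E_\mu\big[R\,\mathbf 1_{\mathcal G(2c,\kappa/2)}\big]-\eta\ge V-\beta(\pi)-\eta.$$

Finally, $V(\hat\pi)\ge\hat V(\hat\pi)-\eta\ge\hat V(\pi)-\eta$, and part 2 gives the last claim. ∎

### C.2 Proof of Corollary 7.2

We use the following form of the theorem of Oseledets (1968). Let $(A_t)$ be a stationary sequence of invertible matrices, with $\log^+\|A_0^{\pm1}\|_{\rm op}$ integrable. Then, almost surely, $t^{-1}\log|A_{t-1}\cdots A_0u|$ has a finite limit for every $u\ne0$.

Start the closed loop from $\nu$. Apply this theorem to the $i$th exterior powers of the $A_t$, with $u$ the wedge product of the first $i$ coordinate vectors. It shows that $t^{-1}(\ell_1(t)+\dots+\ell_i(t))$ converges. So each $\ell_i$ differs from a linear function by $o(H)$, uniformly on $\{0,\dots,H\}$.

A linear function has valley depth zero, so $\Delta=o(H)$. Proposition 5.5 then gives $\log^+K=o(H)$ almost surely. Stationarity, integrability and the Borel–Cantelli lemma also give
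$$\max_{t<H}\log^+\big(1/P(s_t,a_t)\big)=o(H)\quad\text{almost surely}.$$
Both conclusions hold for $s_0\sim\rho$, since $\rho\ll\nu$.

We may assume $\eta<1$ and $\delta<1/3$. There is a deterministic sequence $y_H=o(H)$, with $y_H\ge0$, that bounds both quantities with probability at least $1-\eta/2$. Put $\kappa=2e^{y_H}$ and $c=e^{-y_H}/2$, so that $\beta(\pi)\le\eta/2$.

Theorem 7.1, with accuracy $\eta/2$, now requires $e^{o(H)}$ samples. Its second part gives
$$\mathbb E_{\hat\mu}R\ge\hat V\ge\mathbb E_\mu R-\eta.$$
Applying this to $1-R$ gives the reverse inequality. ∎

### C.3 Construction for Example 7.3

Let $s=(x,y)$ and $a\in\mathbb R$. Let $P$ be proportional to $\exp(-\operatorname{dist}(\cdot,[-4,4]^3))$. Let $\rho$ be a product of logistic densities that gives mass at least $0.99$ to $[-1,1]\times[-3,-2]$.

Fix an even smooth function $\varphi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Set $T=\lfloor H/16\rfloor$, $h=2^{-T/3}$, and
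$$f_\pm(x,y,a)=\Big(e^{\tanh y}\tanh x\pm h^3\varphi(x/h),\ \ y+\tfrac4H(2-y)\Big).$$
The first three derivatives are bounded independently of $H$. The $C^2$ distance between the two maps is $O(h)$, which proves claim 1. They differ only on $\{|x|\le2h\}$, a set of $P$-mass $O(h)$, which proves claim 4.

From the initial rectangle, $|x_t|\le4$ and $-3\le y_t\le2$ for all $t$. This proves claim 2.

For claim 3, note that $2-y_t=(2-y_0)(1-4/H)^t$. Thus $y_t\le-1$ for $t\le T$, and $y_t\ge1$ for $t\ge H/2$. The factor $e^{\tanh y_t}$ is below $1/2$ in the first period, above $2$ in the second, and always at least $1/e$.

Consider $f_+$, with $H$ large. If $x_t\ge0$, then $x_{t+1}\ge h^3$. For $x_t\le h$ this comes from the bump, and for $x_t>h$ it comes from $\tanh(h)/e\ge h^3$.

If $x_t<0$ and $t<T$, then $x_{t+1}\ge x_t/2$. So if $x_0,\dots,x_{T-1}$ are all negative, then $x_{T-1}\ge-2h^3\ge-h$, and the bump gives $x_T\ge0$. In every case, $x_t\ge h^3$ for all $t>T$.

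For $t\ge H/2$, we have
$$x_{t+1}\ge2\tanh x_t\ge\min\{3x_t/2,\,1\}.$$
Since $(3/2)^{H/2-1}2^{-T}\ge1$, it follows that $x_H\ge1$. The reflection $x\mapsto-x$ gives the claim for $f_-$. ∎

## D Appendix to Section 8

*Proof of Theorem 8.2.* Let $R(z)$ be the minimum of $1$ and the $\|\cdot\|$-distance from $z$ to the closed set $\{F=0\}$. This is a reward, and $\mathbb E_\mu R=0$.

Fix $b=(b_t)$, the initial state and the seeds. Let $z$ and $z_\varepsilon$ be the resulting true and model trajectories. Let $z'_\varepsilon$ be a nearest true trajectory to $z_\varepsilon$. Both $z_\varepsilon$ and $z'_\varepsilon$ equal $z+O(\varepsilon)$, with constants that may depend on $H$. Hence
$$\varepsilon b=F(z_\varepsilon)-F(z'_\varepsilon)=J(z)(z_\varepsilon-z'_\varepsilon)+O(\varepsilon^2).$$
Apply the pseudoinverse $J^+$ of $J(z)$. Since $J^+J$ is an orthogonal projection,
$$|z_\varepsilon-z'_\varepsilon|\ge\varepsilon|J^+b|-O(\varepsilon^2).$$
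Fatou's lemma then gives
$$\liminf_{\varepsilon\downarrow0}\varepsilon^{-1}\mathbb E_{\hat\mu}R\ge n^{-1/2}\,\mathbb E_\mu|J^+b|.$$

Choose the entries of $b$ independently and uniformly from $\{\pm d^{-1/2}\}$, so that each $b_t$ is a unit vector. Let $u$ be a unit right singular vector of $J^+$ for its largest singular value $K$. Then $|J^+b|\ge K|u\cdot b|$.

We have $\mathbb E_b(u\cdot b)^2=1/d$ and $\mathbb E_b(u\cdot b)^4\le3/d^2$. Hölder's inequality gives $\mathbb E_b|u\cdot b|\ge(3d)^{-1/2}$. Averaging over $z$ shows that some $b$ satisfies
$$\mathbb E_\mu|J^+b|\ge(3d)^{-1/2}\,\mathbb E_\mu K.$$
Since $n\le CH$, the theorem follows. ∎
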